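# Merging Classes via Locally Elastic Stochastic Differential Equations: Sharp Thresholds for Time-Varying Elasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient step on one sample tends to move samples of the same class more than samples of other classes. Is this local elasticity enough to pull the classes apart? Zhang, Wang, and Su proved a separation theorem for an SDE model with a single intra-class effect and a single inter-class effect, and they asked for an extension to general symmetric effect matrices. We determine how far such an extension can go in their isotropic model, in the worst case over time-varying matrices.

Suppose that intra-class effects are at least $\alpha$ and inter-class effects are at most $\beta$ in absolute value. Even with $\beta=3\alpha/4$, arbitrarily many classes can merge permanently into three groups. As the number of classes grows, the critical value of $\alpha/\beta$ for keeping $q+1$ classes separable at all large times tends to the maximal projection constant $\lambda(q)$ of Banach space theory. The transition at $\alpha/\beta=1$ thus guarantees only two classes. Three require $4/3$, and four require the golden ratio. These thresholds follow from spectral criteria that are sharp, except at equality, for a broad class of convex constraints on the effect matrix.

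## 1 Introduction

Phenomenological models try to explain deep learning from a few observable properties of training. One such property is *local elasticity* (LE): an update computed at one input has a larger effect on similar inputs than on dissimilar ones [1].

Zhang, Wang, and Su [2] turned this observation into a system of stochastic differential equations, the LE-SDE. Its drift is governed by a $K\times K$ matrix $E(t)$, whose $(k,l)$ entry is the effect of class $l$ on class $k$. They analyze *two-valued* matrices, with $\alpha(t)$ on the diagonal and $\beta(t)$ elsewhere. For two classes and constant effects, separation sets in at $\alpha>\beta$. For $K$ classes, their Theorem 3.1 gives separation when the smallest eigenvalue of $E(t)$ is $\omega(1/t)$.

There is little reason for all pairs of classes to interact equally, or for the pattern of interactions to stay fixed during training. Accordingly, the first open problem in [2] is to extend the separation theorem to symmetric matrices that need not be semi-definite.

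We show that the natural extension is false. There are smooth, slowly varying matrices $E(t)$, locally elastic by a fixed margin, under which arbitrarily many classes merge into three groups. Yet freezing $E(t)$ at any one of its values would separate every class exponentially fast.

Our main result identifies what survives. We constrain $E(t)$ to a compact convex family that has positive diagonals, treats the labels symmetrically, and contains a neighborhood of a two-valued matrix with $\beta\ge0$. If the $K-q$ smallest eigenvalues of every member have positive sum, then $q+1$ classes separate. If this sum is negative for even one member, then the classes can be made to merge into any $q$ prescribed groups for a positive fraction of the time. A second criterion decides when merging can be permanent.

For entrywise constraints, these criteria give an infinite sequence of phase transitions, located for large $K$ at the maximal projection constants. They also show that the two-valued model is fragile. If the inter-class effects may deviate from a common value $\beta\ge0$ by $\delta<\alpha-\beta$, then for large $K$ the number of classes guaranteed to separate is $\Theta((\alpha-\beta)^2/\delta^2)$.

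### 1.1 Related Work

**Local Elasticity and Feature Dynamics.** The closest work is [2], which also indicates how to handle positive definite $E$. Dan et al. [3] study how elasticity changes during training. Seleznova et al. [4] derive neural collapse [5] from a block-structured tangent kernel, again with a single inter-class value. We know of no earlier worst-case thresholds for class-dependent, time-varying LE matrices.

**Stabilization by Time Variation.** Oscillations, noise, or rotations can stabilize a linear system of negative trace [6, 7, 8]. Our construction borrows from this literature the idea of sharing contraction among directions. Here, however, no skew-symmetric drift is available, and the matrix must remain in a prescribed family. The full trace is also positive, so the expanding directions must be kept away from the class differences. We use Ballantine's factorization into positive definite matrices [9] and the classical trace formula for volume growth [10].

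**Projection Constants and Eigenvalue Sums.** We use the formula of Chalmers and Lewicki [11], the blow-up argument of [12, 14], and the values of projection constants in [13, 14]. These constants have been linked to nearly orthogonal vectors [15, 14] and to eigenvalue sums of a single matrix [16]. We claim no new value for them. Our contribution is to show that they are the thresholds of the feature dynamics.

## 2 Three-Group Merging via LE-SDE

### 2.1 Setup, Notations and Assumptions

We write $\mathbf 1$ for the all-ones vector and set $J=\mathbf 1\mathbf 1^\top$. All projections are orthogonal.

**Training Dynamics.** There are $K\ge2$ classes, each with $n$ samples whose features lie in $\mathbb R^p$, where $p\ge K$. A *schedule* is a bounded measurable map $t\mapsto E(t)$ into the symmetric $K\times K$ matrices. We study the isotropic model of [2]:

$$
dX_i^k(t)=\frac1K\sum_{l=1}^K E_{kl}(t)\bar X^l(t)\,dt+\sigma\,dW_i^k(t),\qquad \bar X'(t)=\frac1K E(t)\bar X(t).
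$$

Here $\sigma>0$, the $W_i^k$ are independent standard Wiener processes, and the rows of $\bar X(t)\in\mathbb R^{K\times p}$ are the population class means.

**Initialization.** The initial means are fixed and linearly independent. This holds almost surely if they are drawn from a joint density. The deviations $\xi_i^k=X_i^k(0)-\bar X^k(0)$ are centered, independent, identically distributed within each class, and independent of the Wiener processes. If $\Phi'=E\Phi/K$ and $\Phi(0)=I$, then

$$
\bar X(t)=\Phi(t)\bar X(0),\qquad X_i^k(t)=\bar X^k(t)+\xi_i^k+\sigma W_i^k(t). \tag{1}
$$

**Separation and Merging.** Define

$$
d_{kl}(t)=\|\Phi(t)^\top(e_k-e_l)\|,\qquad D_{q+1}(t)=\max_{|S|=q+1}\ \min_{k\ne l\in S}d_{kl}(t).
$$

Let $\mathcal T$ be an unbounded set of times.

- We say that *$q+1$ classes separate along $\mathcal T$* if $D_{q+1}(t)/\sqrt t\to\infty$ as $t\to\infty$ in $\mathcal T$. The classes may depend on $t$. When $\mathcal T$ is not mentioned, it is $[0,\infty)$.
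- A partition of the classes into groups *merges along $\mathcal T$* if, for some $C,c>0$, we have $d_{kl}(t)\le Ce^{-ct}$ whenever $t\in\mathcal T$ and $k,l$ share a group. Merging is *permanent* if $\mathcal T=[0,\infty)$. It is *recurrent* if $\mathcal T$ is a periodic union of intervals of positive length.

These notions determine what happens to the samples. Let $\mathcal N(t)$ be the largest number of classes whose features are pairwise strictly linearly separable at time $t$.

**Lemma 2.1 (From Means to Samples).** *Let $t\to\infty$ in $\mathcal T$.*

1. *If $q+1$ classes separate along $\mathcal T$, then $\mathbb P(\mathcal N(t)\ge q+1)\to1$ when $n$ is fixed or grows sufficiently slowly.*
2. *If a partition into at most $q$ groups merges along $\mathcal T$, then $\mathbb P(\mathcal N(t)\le q)\to1$ when $n\to\infty$ at any rate. Moreover, every classifier of the features at time $t$ has accuracy at most $q/K+o(1)$ on a fresh sample from a uniformly random class.*

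As in [2], the negative statement needs $n\to\infty$, since a few points can be separable by chance. The proof is in Appendix A.

### 2.2 Three-Group LE-SDE

Suppose that $E_{kk}\ge\alpha$ and $|E_{kl}|\le\beta<\alpha$ for $k\ne l$. If $E$ is constant, the spectral theorem and Jensen's inequality give

$$
d_{kl}(t)^2\ge2\exp\!\big((E_{kk}+E_{ll}-2E_{kl})t/K\big)\ge 2e^{2(\alpha-\beta)t/K}.
$$

All classes therefore separate, even when $E$ is indefinite. Arbitrarily slow variation can destroy this conclusion.

**Theorem 2.2 (Merging into Three Groups).** *Let $K=3m$ with $m\ge2$, let $0<\beta<\alpha\le4\beta/3$, and let $\eta>0$. There is a smooth periodic schedule with*

$$
\alpha\le E_{kk}(t)\le\alpha+\eta,\qquad |E_{kl}(t)|\le\beta\quad(k\ne l),\qquad \|E'(t)\|\le\eta,
$$

*under which a partition into three groups of size $m$ merges permanently.*

The construction rests on two facts. The first is due to Ballantine [9], and Appendix A includes a short proof.

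**Lemma 2.3.** *Every operator of positive determinant on a Euclidean space is a finite product $e^{S_N}\cdots e^{S_1}$ with each $S_i$ symmetric.*

For the second, let $Z$ permute a basis of $\mathbb R^r$ in a single cycle, up to signs, and let $D$ be diagonal in that basis. Following a basis vector once around the cycle gives

$$
(ZD)^r=\pm\det(D)\,I. \tag{2}
$$

*Proof of Theorem 2.2.* Let $B$ have zero diagonal, entries $\beta$ within groups, and entries $-\beta$ across groups. Let $U$ be the two-dimensional space of vectors that are constant on each group and sum to zero, and put $W=U^\perp$. Then $B$ acts on $U$ as $(2m-1)\beta$. Since $\operatorname{tr}B=0$,

$$
\tau:=\operatorname{tr}\big((\alpha I+B)|_W\big)=(3m-2)\alpha-(4m-2)\beta\le-2\beta/3<0.
$$

Let $Z$ be a signed cyclic permutation of an orthonormal eigenbasis of $B|_W$, with $\det Z=1$. Apply Lemma 2.3 and add multiples of the identity to the exponents. This gives positive semi-definite $S_1,\dots,S_N$ on $W$ such that $e^{S_N}\cdots e^{S_1}$ is a positive multiple of $Z$. Extend each $S_i$ by zero on $U$.

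One period consists of the following phases. Each scalar function below is smooth and vanishes near the ends of its phase.

- First run $\alpha I+f(t)B$, where $f$ rises from $0$ to $1$, stays there for time $s$, and falls back to $0$. The ramps do not depend on $s$ and satisfy $|f'|\,\|B\|\le\eta$.
- Then, for $i=1,\dots,N$, run $\alpha I+f_i(t)S_i$, where $f_i\ge0$ and $\int f_i=K$. Spread $f_i$ over a long enough interval that $f_i\|S_i\|\le\min(\beta,\eta)$ and $|f_i'|\,\|S_i\|\le\eta$.

This schedule satisfies the stated bounds and preserves both $U$ and $W$. The matrices within each phase commute. Hence the map over one period, restricted to $W$, is $ZD_s$, where $D_s$ is diagonal and $\det D_s=c_0e^{\tau s/K}$ with $c_0>0$ independent of $s$.

For large $s$, equation (2) shows that $ZD_s$ has spectral radius below one. Thus $\Phi(t)|_W$ and its transpose decay exponentially. Finally, $e_k-e_l\in W$ whenever $k$ and $l$ share a group. ∎

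The matrix $\alpha I+B$ contracts only the direction $\mathbf 1$, which translates all classes together and looks harmless. The other phases move each direction of $W$ into that position in turn.

## 3 General LE Matrices

Local elasticity can be formalized in many ways for a general matrix. The next definition lets us treat them together.

**Definition 3.1.** A set $\mathcal E$ of symmetric $K\times K$ matrices with positive diagonals is *admissible* if it is compact, convex, and invariant under relabeling the classes, and its interior among symmetric matrices contains some $\bar E=aI+bJ$ with $b\ge0$.

Fix $1\le q\le K-1$. Let $\gamma_q(E)$ be the mean of the $K-q$ smallest eigenvalues of $E$. By Ky Fan's principle,

$$
\gamma_q(E)=\min_{\operatorname{rank}P=q}\frac{\operatorname{tr}(E(I-P))}{K-q}, \tag{3}
$$

where $P$ ranges over projections. Let $\mathcal P_q$ be the set of projections with at most $q$ distinct rows. Equivalently, the range of such a projection consists of vectors that are constant on the groups of some partition into at most $q$ groups. Define

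$$
\gamma_q(\mathcal E)=\min_{E\in\mathcal E}\gamma_q(E),\qquad
\gamma_q^*(\mathcal E)=\min_{E\in\mathcal E,\ P\in\mathcal P_q}\frac{\operatorname{tr}(E(I-P))}{K-\operatorname{rank}P}.
$$

### 3.1 The Separation Theorems

**Theorem 3.2 (Separation at All Large Times).** *Let $\mathcal E$ be admissible.*

1. *Under any schedule with $t\gamma_q(E(t))\to+\infty$, at least $q+1$ classes separate. In particular, this holds for every schedule in $\mathcal E$ if $\gamma_q(\mathcal E)>0$.*
2. *If $\gamma_q(\mathcal E)<0$, then every partition into $q$ groups merges recurrently under some periodic, piecewise constant schedule in $\mathcal E$.*

For two-valued matrices, $\gamma_{K-1}(E)=\min\{\alpha-\beta,\alpha+(K-1)\beta\}$. Part 1 therefore contains the isotropic case of the sufficient condition in [2, Theorem 3.1].

Part 2 with $q=K-1$ answers the question about indefinite matrices. **If an admissible family contains one matrix with a negative eigenvalue, it cannot guarantee that all classes separate.**

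Recurrent merging leaves open the possibility of stopping training at a favorable time. The next theorem decides when even this fails.

**Theorem 3.3 (Permanent Merging).** *Let $\mathcal E$ be admissible.*

1. *If $\gamma_q^*(\mathcal E)>0$, then under every schedule in $\mathcal E$, at least $q+1$ classes separate along a set of times of positive lower density.*
2. *If $\gamma_q^*(\mathcal E)<0$, then some partition into at most $q$ groups merges permanently under a periodic, piecewise constant schedule in $\mathcal E$.*

The first parts of both theorems are proved in Appendix B, and the second parts in Appendix C.

### 3.2 Two Specific Models

We now evaluate the criteria for entrywise constraints. In both models the diagonal entries lie in $[\alpha,\alpha+\eta]$. The value of $\eta>0$ does not affect the thresholds. Proofs are in Appendix D.

#### 3.2.1 Signed Model

The *signed model* allows all inter-class effects with $|E_{kl}|\le\beta$, where $0<\beta<\alpha$.

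Let $\lambda(j,N)$ be the maximal relative projection constant of a $j$-dimensional subspace of real $\ell_\infty^N$. We need only the following formula [11; 14, Theorem 1.1], which may be taken as its definition:

$$
\lambda(j,N)=\max\Big\{\sum_{a,b=1}^Nw_aw_b|P_{ab}|:\ w\in\mathbb R_{\ge0}^N,\ \|w\|=1,\ P\text{ a projection of rank }j\Big\}. \tag{4}
$$

Put $\lambda(q)=\sup_N\lambda(q,N)$ and $\Lambda(q)=\max_{1\le j\le q}\lambda(j,q)$.

**Theorem 3.4 (Phase Transitions in the Signed Model).** *Fix $q,\alpha,\beta$. The following hold for all sufficiently large $K$.*

1. *If $\alpha/\beta>\lambda(q)$, then $q+1$ classes separate under every schedule. If $\alpha/\beta<\lambda(q)$, then every partition into $q$ groups merges recurrently under some schedule.*
2. *Permanent merging into at most $q$ groups is impossible if $\alpha/\beta>\Lambda(q)$. It occurs under some schedule if $\alpha/\beta<\Lambda(q)$.*

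*Moreover, $\Lambda(3)=4/3$, and $\Lambda(q)\le(1+\sqrt q)/2$ with equality when $q$ is a power of $4$.*

The known values of $\lambda(q)$ [13; 14, Theorem 2.4] give the following table.

| Classes guaranteed to separate | 2 | 3 | 4 | 8 | 24 |
|---|---|---|---|---|---|
| Critical $\alpha/\beta$ as $K\to\infty$ | $1$ | $4/3$ | $(1+\sqrt5)/2$ | $5/2$ | $14/3$ |

Since $\Lambda(3)=4/3$, the constant in Theorem 2.2 is the best possible one that is independent of $K$.

#### 3.2.2 Perturbed Two-Valued Model

The *perturbed model* is a neighborhood of the matrix used in [2]. It allows $|E_{kl}-\beta|\le\delta$, where $\beta\ge0$, $\delta>0$, and $\alpha>\beta+\delta$. Write $\kappa=(\alpha-\beta)/\delta>1$.

**Theorem 3.5 (Tolerance to Unequal Effects).** *In the perturbed model:*

1. *If $q<\kappa^2K/(K-1+\kappa^2)$, then $q+1$ classes separate under every schedule.*
2. *Let $q\ge4$ be a power of $4$, and fix $\alpha,\beta,\delta$. For all sufficiently large $K$, permanent merging into at most $q$ groups is possible if $\kappa<(1+\sqrt q)/2$ and impossible if $\kappa>(1+\sqrt q)/2$. If $K\ge2q$ is a multiple of $q$, it is possible whenever $\kappa\le(1+\sqrt q)/2$.*

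*Consequently, for large $K$, the number of classes guaranteed to separate lies between $\kappa^2$ and $16\kappa^2$.*

Merging thus needs neither negative effects nor large deviations from the two-valued model. For every $\delta>0$, the number of classes guaranteed to separate stays bounded as $K$ grows. As a concrete case, take $\alpha=1$ and inter-class effects in $[0,0.8]$. Then $\kappa=3/2$, and $1000$ classes can merge permanently into at most four groups.

### 3.3 Connection with Equiangular Tight Frames

An equiangular tight frame (ETF) is a tight frame of unit vectors whose pairwise inner products have equal absolute values. In [2], the simplex ETF appears as the limit of successful training. Here ETFs describe the most harmful interaction patterns, and they give closed-form thresholds at finite $K$.

**Proposition 3.6.** *In the signed model, $\gamma_q(\mathcal E)=\alpha-\beta\rho_q(K)$, where $\rho_q(K)$ depends only on $q$ and $K$, and*

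$$
\rho_q(K)\le\sqrt{\frac{q(K-1)}{K-q}}.
$$

*Equality holds if and only if there is an ETF of $K$ vectors in $\mathbb R^q$.*

The inequality is a form of the König–Lewis–Lin bound [17]. The simplex gives $\rho_{K-1}(K)=K-1$. All $K$ classes are therefore guaranteed to separate when $\alpha>(K-1)\beta$, and they are not when $\alpha<(K-1)\beta$.

## 4 Discussion and Future Works

For time-varying, class-dependent effects, the gap between intra-class and inter-class impact determines how many classes must separate. In the worst case, this number is bounded independently of $K$. Three questions remain.

**(i) Typical Schedules.** Our schedules are adversarial and keep a subspace exactly aligned with the groups. They limit what can be deduced from local elasticity, and we do not claim that trained networks follow them. Which measurable properties of training rule them out?

**(ii) Other Feature Transformations.** Our counterexamples apply to any proposed theorem that includes the isotropic model. The logits-as-features model of [2] may have different thresholds.

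**(iii) Critical Families.** We do not decide the cases $\gamma_q(\mathcal E)=0$ and $\gamma_q^*(\mathcal E)=0$.

## Appendix A. Proofs in Section 2

### A.1 Proof of Lemma 2.1

Linear independence of the initial means gives $\|\bar X^k(t)-\bar X^l(t)\|\ge\mu\,d_{kl}(t)$ for a constant $\mu>0$. For fixed $n$, equation (1) places all samples within distance $O_{\mathbb P}(\sqrt t)$ of their class means. With probability tending to one, the $q+1$ classes attaining $D_{q+1}(t)$ therefore lie in disjoint closed balls. This proves part 1 for fixed $n$. A diagonal argument allows $n$ to grow sufficiently slowly.

For part 2, fix a class $k$. For each $l$ in its group, the vector

$$
\frac{X_i^l(t)-\bar X^k(t)}{\sigma\sqrt t}
$$

is a standard Gaussian plus an independent shift that tends to zero in probability. Its law thus converges to the standard Gaussian in total variation.

Fix $n_0$ and a class $l\ne k$ in this group. After this rescaling, the first $n_0$ samples of classes $k$ and $l$ converge jointly in total variation to $2n_0$ independent standard Gaussians. If both classes have a point in every open orthant, then both convex hulls contain the origin, and the classes are not separable. Hence

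$$
\limsup_{t\to\infty,\ t\in\mathcal T}\mathbb P(k\text{ and }l\text{ are separable})\le2^{p+1}(1-2^{-p})^{n_0}.
$$

Let $n_0\to\infty$ and take a union bound over pairs. Any $q+1$ classes include two from the same group, so $\mathbb P(\mathcal N(t)\le q)\to1$.

The feature laws within a group are also at total variation distance $o(1)$ from each other. For any classifier, the probabilities of a correct answer therefore sum to at most $1+o(1)$ over the classes of one group. Summing over groups and dividing by $K$ gives the accuracy bound. ∎

### A.2 Proof of Lemma 2.3

Finite products of symmetric positive definite matrices form a group $\mathcal G$. For $A$ positive definite and $g$ invertible,

$$
gAg^{-1}=(gAg^\top)(gg^\top)^{-1}\in\mathcal G.
$$

So $\mathcal G$ contains every matrix with distinct positive eigenvalues.

Let $T=I+ce_ke_l^\top$ with $k\ne l$, and let $D$ be diagonal with distinct positive entries. Then $TD$ is triangular with the same diagonal as $D$, so $T=(TD)D^{-1}\in\mathcal G$. Such matrices $T$ generate the special linear group, and $\mathcal G$ also contains the positive scalars. Finally, every positive definite matrix has a symmetric logarithm. ∎

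## Appendix B. Proofs of Separation

Fix $t$, and choose a maximal set of rows of $\Phi(t)$ whose pairwise distances exceed $D_{q+1}(t)$. It has at most $q$ members, and every row is within $D_{q+1}(t)$ of one of them. Assigning each row to such a member gives a partition into at most $q$ groups. If $\Pi_t$ projects onto the vectors that are constant on these groups, then

$$
\|(I-\Pi_t)\Phi(t)\|_F\le\sqrt K\,D_{q+1}(t). \tag{5}
$$

### B.1 Proof of Theorem 3.2, Part 1

Let $s_1\ge\dots\ge s_K$ be the singular values of $\Phi(t)$, and let $V\in\mathbb R^{K\times q}$ contain its first $q$ right singular vectors. Put $Y(u)=\Phi(u)V$, and let $P(u)$ project onto the range of $Y(u)$. Then

$$
\frac d{du}\,\frac12\log\det(Y^\top Y)=\frac1K\operatorname{tr}(EP),\qquad \frac d{du}\log\det\Phi=\frac1K\operatorname{tr}E.
$$

Subtract the first identity from the second, integrate over $[0,t]$, and use (3):

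$$
\sum_{i>q}\log s_i=\frac1K\int_0^t\operatorname{tr}\big(E(u)(I-P(u))\big)\,du\ge\frac{K-q}K\int_0^t\gamma_q(E(u))\,du.
$$

Since $\Pi_t\Phi(t)$ has rank at most $q$, equation (5) gives

$$
\sqrt K\,D_{q+1}(t)\ge s_{q+1}\ge\exp\Big(\frac1K\int_0^t\gamma_q(E(u))\,du\Big).
$$

If $t\gamma_q(E(t))\to+\infty$, the right side grows faster than every power of $t$. ∎

### B.2 Proof of Theorem 3.3, Part 1

Put $g=\gamma_q^*(\mathcal E)>0$ and $\varepsilon=g/(4K^2)$. It suffices to show that

$$
\mathcal T=\{t:D_{q+1}(t)\ge e^{\varepsilon t/2}\}
$$

has positive lower density. Define

$$
G=e^{-2\varepsilon t}\Phi\Phi^\top,\qquad R=G(I+G)^{-1},\qquad \Psi=\log\det(I+G)-\log\det G\ge0.
$$

With $A=E/K-\varepsilon I$ we have $G'=AG+GA$. Hence, almost everywhere,

$$
\Psi'=-\frac2K\operatorname{tr}(E(I-R))+2\varepsilon\operatorname{tr}(I-R). \tag{6}
$$

Since $0\preceq R\preceq I$ and $\mathcal E$ is compact, $\Psi'\le L$ for some constant $L>0$.

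Suppose that $t\notin\mathcal T$, and write $\Pi=\Pi_t$. From $R^2\preceq R\preceq G$ and (5),

$$
\|(I-\Pi)R\|_F^2\le\operatorname{tr}((I-\Pi)G)\le Ke^{-\varepsilon t}.
$$

It follows that $\|R-\Pi R\Pi\|_F\le2\sqrt K e^{-\varepsilon t/2}$.

Because $0\preceq\Pi R\Pi\preceq\Pi$, the spectral theorem writes $\Pi R\Pi$ as a convex combination of projections whose ranges lie in the range of $\Pi$. Each of them belongs to $\mathcal P_q$, and so satisfies $\operatorname{tr}(E(I-P))\ge g$. Thus $\operatorname{tr}(E(I-R))\ge g-o(1)$. By (6), $\Psi'\le-g/K$ for almost all sufficiently large $t\notin\mathcal T$.

Let $m(t)$ be the measure of $\mathcal T\cap[0,t]$. Integration gives

$$
0\le\Psi(t)\le O(1)-\frac gK\,(t-m(t))+Lm(t).
$$

Therefore $\liminf_{t\to\infty} m(t)/t\ge g/(g+KL)>0$. ∎

## Appendix C. Construction of Merging Schedules

Both merging statements follow from one proposition.

**Proposition C.1.** *Let $\mathcal E$ be admissible, and let $\mathcal C\subseteq\mathbb R^K$ be a subspace containing $\mathbf 1$. Suppose that $E_*\in\operatorname{int}\mathcal E$ preserves $\mathcal C$. Let $U\subseteq\mathcal C$ be an $E_*$-invariant subspace that contains a top eigenvector of $E_*|_{\mathcal C}$ and satisfies $\operatorname{tr}(E_*|_{U^\perp})<0$. Let $U_0$ be any subspace with $\mathbf 1\in U_0\subseteq\mathcal C$ and $\dim U_0=\dim U$.*

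*Then there are a periodic, piecewise constant schedule in $\mathcal E$ and constants $C,c>0$ such that:*

1. *$\Phi(t)U_0\subseteq\mathcal C$ for all $t$;*
2. *$\Phi(t)U_0=U_0$ throughout a fixed final interval of each period;*
3. *$\operatorname{dist}(\Phi(t)x,\Phi(t)U_0)\le Ce^{-ct}\|x\|$ for all $x$ and $t$.*

Unlike the example of Section 2, the family may force all entries of $E(t)$ to be positive. In that case $\Phi(t)$ has nonnegative entries, so we cannot realize arbitrary rotations of $\mathbb R^K$. We instead steer the dominant direction exactly onto $\mathbf 1$ and then work modulo $U_0$.

*Proof.* Running $F\in\mathcal E$ for time $Ks$ produces the map $e^{sF}$. Call a finite product of such maps a *program*. Call it a *$\mathcal C$-program* if every matrix $F$ used preserves $\mathcal C$.

**Step 0: Normalization.** Since $\bar E=aI+bJ$ is an interior point, we may assume that $b>0$.

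Let $v\in U$ be a unit top eigenvector of $E_*|_{\mathcal C}$. Adding a small positive multiple of $vv^\top$ to $E_*$ makes its eigenvalue simple on $\mathcal C$. If $v\perp\mathbf 1$, apply a small rotation of the plane $\operatorname{span}(v,\mathbf 1)\subseteq\mathcal C$ to $E_*$, $U$, and $v$. These changes preserve the hypotheses, so we may also assume that $\langle v,\mathbf 1\rangle\ne0$.

**Step 1: Acting orthogonally to $\mathbf 1$.** Let $W\subseteq\mathbf 1^\perp$, and let $g$ be an operator on $W$ with positive determinant. By Lemma 2.3, write $g=e^{S_N}\cdots e^{S_1}$ with $N\ge1$, and extend each $S_i$ by zero on $W^\perp$.

Since $S_iJ=JS_i=0$, each $S_i$ commutes with $\bar E$. For large $u$, all the matrices $\bar E+S_i/u$ belong to $\mathcal E$. Hence

$$
M(g):=e^{u\bar E+S_N}\cdots e^{u\bar E+S_1}=e^{Nu\bar E}(g\oplus I)
$$

is a program. The factor $e^{Nu\bar E}$ has the form $c_1(I+c_2J)$ with $c_1>0$. It preserves every subspace containing $\mathbf 1$, and it acts on the quotient by that subspace as the scalar $c_1$.

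We use two cases. If $W=\mathcal C\cap\mathbf 1^\perp$, then $M(g)$ is a $\mathcal C$-program. If $W=U_0^\perp$, then every matrix used in $M(g)$ preserves $U_0$.

**Step 2: Steering a line exactly.** Suppose that $F\in\operatorname{int}\mathcal E$ preserves $\mathcal C$, and that $F|_{\mathcal C}$ has a simple top eigenvalue with eigenvector $y$. Let $x\in\mathcal C$ satisfy $\langle x,y\rangle\ne0$. We claim that some $\mathcal C$-program maps $\mathbb Rx$ onto $\mathbb Ry$.

Let $S$ range over the symmetric matrices that vanish on $\mathcal C^\perp$. The map $S\mapsto e^{-(F+S)}|_{\mathcal C}$ is a homeomorphism onto the open cone of positive definite operators on $\mathcal C$. Evaluation at $y$ is a surjective linear map from the symmetric operators on $\mathcal C$ to $\mathcal C$, so it is an open map. Consequently,

$$
O=\{e^{-(F+S)}y:\ F+S\in\operatorname{int}\mathcal E\}
$$

is open in $\mathcal C$. It contains a nonzero multiple of $y$ and does not contain $0$.

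The line $\mathbb R e^{uF}x$ converges to $\mathbb Ry$ as $u\to\infty$, so it meets $O$ for large $u$. For the corresponding $S$, the $\mathcal C$-program $e^{F+S}e^{uF}$ maps $\mathbb Rx$ onto $\mathbb Ry$.

**Step 3: Moving between $U_0$ and $U$.** Step 2 with $F=E_*$ gives a $\mathcal C$-program $G_1$ that maps $\mathbb R\mathbf 1$ onto $\mathbb Rv$. With $F=\bar E$, it gives a $\mathcal C$-program $G_2$ that maps $\mathbb Rv$ onto $\mathbb R\mathbf 1$.

The subspaces $U_0$, $G_1^{-1}U$, and $G_2U$ have equal dimension, contain $\mathbf 1$, and lie in $\mathcal C$. Any one of them is carried to any other by a rotation of $\mathcal C\cap\mathbf 1^\perp$, and hence by a $\mathcal C$-program from Step 1. Composing these with $G_1$ and $G_2$ gives $\mathcal C$-programs $A$ and $B$ with

$$
AU_0=U,\qquad BU=U_0.
$$

**Step 4: Sharing the contraction.** If an invertible matrix $G$ maps $V_1$ onto $V_2$, let $[G]:V_1^\perp\to V_2^\perp$ be $G$ followed by projection onto $V_2^\perp$. This represents the induced map between the quotient spaces. It is therefore invertible and respects composition.

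Put $D=E_*|_{U^\perp}$ and $r=\dim U^\perp$. Let $Z$ be a signed cyclic permutation of an eigenbasis of $D$, and define

$$
g=[A]^{-1}Z[B]^{-1}\quad\text{on }U_0^\perp.
$$

By changing one sign in $Z$ if necessary, we ensure that $\det g>0$. The program

$$
T_s=M(g)\,B\,e^{sE_*}A
$$

maps $U_0$ onto itself, and

$$
[T_s]=c_1[A]^{-1}Ze^{sD}[A],
$$

where $c_1$ does not depend on $s$. By (2), the spectral radius of $[T_s]$ is $c_1\exp(s\operatorname{tr}D/r)$. Since $\operatorname{tr}D<0$, we can fix $s$ so that this is below one.

**Step 5: Repetition.** Repeat the program $T_s$ periodically. Its first three factors preserve $\mathcal C$ at all intermediate times and together return $U_0$ to itself. The last factor preserves $U_0$ at all intermediate times. This proves properties 1 and 2.

After $m$ periods, the component of $T_s^mx$ in $U_0^\perp$ is $[T_s]^m$ applied to the corresponding component of $x$. It therefore decays exponentially in $m$. The maps within one period are uniformly bounded, which gives property 3. ∎

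### C.1 Proof of Theorem 3.2, Part 2

Choose $E_*\in\mathcal E$ with $\gamma_q(E_*)<0$. Moving it slightly toward $\bar E$ puts it in the interior and preserves this inequality.

Apply Proposition C.1 with $\mathcal C=\mathbb R^K$. Take $U$ to be the span of $q$ top eigenvectors of $E_*$, and take $U_0$ to be the space of vectors that are constant on the prescribed groups. If $k$ and $l$ share a group, then $e_k-e_l\perp U_0$. On the final interval of each period, properties 2 and 3 give

$$
|\langle e_k-e_l,\Phi(t)x\rangle|\le\sqrt2\,Ce^{-ct}\|x\|\quad\text{for all }x.
$$

This is recurrent merging. ∎

### C.2 Proof of Theorem 3.3, Part 2

Choose $E\in\mathcal E$ and $P\in\mathcal P_q$ with $\operatorname{tr}(E(I-P))<0$. As above, we may take $E$ in the interior. Since $\operatorname{tr}E>0$, the rank $j$ of $P$ is at least one. Group the classes by equality of their rows in $P$, and let $\mathcal C$ be the space of vectors that are constant on these groups.

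Average $\pi E\pi^\top$ over all permutation matrices $\pi$ that preserve each group, and call the result $E_*$. Convexity and invariance under relabeling give $E_*\in\operatorname{int}\mathcal E$. Each such $\pi$ satisfies $\pi^\top P\pi=P$, so $\operatorname{tr}(E_*(I-P))<0$. The matrix $E_*$ commutes with every such $\pi$, and hence with their average, which is the projection onto $\mathcal C$. Thus $E_*$ preserves $\mathcal C$.

Let $U$ be the span of $j$ top eigenvectors of $E_*|_{\mathcal C}$. The range of $P$ lies in $\mathcal C$, so Ky Fan's principle gives $\operatorname{tr}(E_*|_U)\ge\operatorname{tr}(E_*P)$. Hence $\operatorname{tr}(E_*|_{U^\perp})<0$.

Apply Proposition C.1 with any $j$-dimensional $U_0\subseteq\mathcal C$ that contains $\mathbf 1$. If $k$ and $l$ share a group, then $e_k-e_l\perp\mathcal C$. Properties 1 and 3 give $d_{kl}(t)\le\sqrt2\,Ce^{-ct}$ for all $t$. ∎

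## Appendix D. Evaluation of the Thresholds

Both models in Section 3.2 are admissible. For a projection $P$ of rank $j$, put $\operatorname{off}(P)=\sum_{k\ne l}|P_{kl}|$. We have

$$
\operatorname{tr}(E(I-P))=\sum_kE_{kk}(1-P_{kk})-\sum_{k\ne l}E_{kl}P_{kl}.
$$

Minimizing entry by entry gives

$$
\min_{E\in\mathcal E}\operatorname{tr}(E(I-P))=
\begin{cases}
\alpha(K-j)-\beta\operatorname{off}(P)&\text{(signed)},\\[2pt]
(\alpha-\beta)(K-j)+\beta\,\mathbf 1^\top(I-P)\mathbf 1-\delta\operatorname{off}(P)&\text{(perturbed)}.
\end{cases} \tag{7}
$$

Define

$$
\rho_q(K)=\max_{\operatorname{rank}P=q}\frac{\operatorname{off}(P)}{K-q},\qquad
\rho_q^*(K)=\max_{P\in\mathcal P_q}\frac{\operatorname{off}(P)}{K-\operatorname{rank}P}.
$$

In the signed model, $\gamma_q(\mathcal E)=\alpha-\beta\rho_q(K)$ and $\gamma_q^*(\mathcal E)=\alpha-\beta\rho_q^*(K)$. In the perturbed model, the assumption $\beta\ge0$ gives

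$$
\gamma_q(\mathcal E)\ge\delta(\kappa-\rho_q(K)),\qquad \gamma_q^*(\mathcal E)\ge\delta(\kappa-\rho_q^*(K)). \tag{8}
$$

### D.1 Proof of Proposition 3.6

For a projection of rank $q$, two applications of the Cauchy–Schwarz inequality give

$$
\operatorname{off}(P)^2\le K(K-1)\Big(q-\sum_kP_{kk}^2\Big)\le(K-1)\,q\,(K-q).
$$

Equality holds exactly when the diagonal entries are equal and the off-diagonal entries have equal absolute values. This says that $(K/q)P$ is the Gram matrix of an ETF in $\mathbb R^q$. ∎

### D.2 Proof of Theorem 3.4

By Theorems 3.2 and 3.3, parts 1 and 2 follow once we show that $\rho_q(K)\to\lambda(q)$ and $\rho_q^*(K)\to\Lambda(q)$ as $K\to\infty$.

Partition the classes into groups of sizes $m_1,\dots,m_N\ge1$. Let the columns of $V\in\mathbb R^{K\times N}$ be their normalized indicator vectors, and put $w_a=\sqrt{m_a/K}$. If $P^0$ is a projection of rank $j$ on $\mathbb R^N$, its *blow-up* $P=VP^0V^\top$ is a projection of rank $j$. It satisfies

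$$
\operatorname{off}(P)=K\sum_{a,b}w_aw_b|P^0_{ab}|-j,\qquad
\mathbf 1^\top(I-P)\mathbf 1=K\,w^\top(I-P^0)w. \tag{9}
$$

As $K\to\infty$, the sizes can be chosen so that $w$ tends to any given nonnegative unit vector. By (4), $\liminf\rho_q(K)\ge\lambda(q,N)$ for every $N\ge q$, and $\liminf\rho_q^*(K)\ge\Lambda(q)$.

Conversely, equal weights in (4) give $\operatorname{off}(P)\le K\lambda(q)$ whenever $P$ has rank $q$. Every $P\in\mathcal P_q$ is a blow-up with $N=q$, after refining its partition if necessary, so (9) gives $\operatorname{off}(P)\le K\Lambda(q)$. The denominators in the definitions of $\rho_q$ and $\rho_q^*$ are at least $K-q$, and both limits follow.

It remains to evaluate $\Lambda$. Formula (4) gives $\lambda(1,N)=\lambda(N,N)=1$. The projection $I-J/3$ with equal weights gives $\lambda(2,3)\ge4/3$, and $\lambda(2)=4/3$ by [13, 14]. Hence $\Lambda(3)=4/3$.

Any projection on $\mathbb R^q$ has the form $P^0=(I+Q)/2$ with $Q$ orthogonal. Therefore

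$$
\sum_{a,b}w_aw_b|P^0_{ab}|\le\frac{1+\|Q\|_F}2=\frac{1+\sqrt q}2. \tag{10}
$$

For $q=4^s$, let $H$ be the $s$-fold tensor power of

$$
\begin{pmatrix}1&1&1&-1\\1&1&-1&1\\1&-1&1&1\\-1&1&1&1\end{pmatrix}.
$$

Then $H$ is a symmetric sign matrix with unit diagonal, $H^2=qI$, and $H\mathbf 1=\sqrt q\,\mathbf 1$. The projection $P^0=(I+H/\sqrt q)/2$ with equal weights attains equality in (10). ∎

### D.3 Proof of Theorem 3.5

The condition in part 1 is equivalent to $\kappa^2>q(K-1)/(K-q)$. Proposition 3.6 and (8) then give $\gamma_q(\mathcal E)>0$, and Theorem 3.2 applies.

For part 2, write $\Lambda=(1+\sqrt q)/2=\Lambda(q)$. If $\kappa>\Lambda$, then (8) and the limit $\rho_q^*(K)\to\Lambda$ give $\gamma_q^*(\mathcal E)>0$ for large $K$. Theorem 3.3 rules out permanent merging.

For the other direction, blow up $P^0=(I+H/\sqrt q)/2$ using groups whose sizes differ by at most one. Since $P^0\mathbf 1=\mathbf 1$, equations (7) and (9) give

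$$
\min_{E\in\mathcal E}\operatorname{tr}(E(I-P))=\delta K(\kappa-\Lambda)+o(K).
$$

This is negative for large $K$ when $\kappa<\Lambda$. If the groups have equal sizes, the same minimum equals

$$
\delta\big((\kappa-\Lambda)K-(\kappa-1)j\big),\qquad j=\operatorname{rank}P^0\ge1,
$$

which is negative whenever $1<\kappa\le\Lambda$. In both cases Theorem 3.3 gives permanent merging.

Finally, part 1 with $q=\lceil\kappa^2\rceil-1$ guarantees at least $\kappa^2$ separated classes for large $K$. The least power $q$ of $4$ that exceeds $(2\kappa-1)^2$ satisfies $q<16\kappa^2$ and $\kappa<(1+\sqrt q)/2$. By part 2, the classes can merge permanently into at most that many groups. ∎
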